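# STATISTICAL RESTORATION OF IMAGE BOUNDARIES: AN ALL-OR-NOTHING LAW FOR TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image is observed on a lattice of dimension $d\ge2$ through additive and multiplicative noise with known bounds. The noise may be dependent and much stronger than the contrast. The image is restored as a function of least isotropic total variation compatible with the bounds. For a region with $C^2$ boundary we find the exact critical frequency of informative observations. Below it the method is inconsistent. Above it the boundary is located, with probability 1, at a Hausdorff rate which for independent uniform noise no estimate can improve, even by a logarithm. For uniform noise and contrast of the critical order, the rescaled estimate converges to the Rudin–Osher–Fatemi transform of the noise-free image.

## 1. INTRODUCTION

Electron-beam images of microstructures consist of a few regions of nearly constant brightness, buried in noise whose law is poorly known. What one wants from them is the position of the boundaries. Dubonos, Gaifullin and Ushakov [1] proposed to minimize a stabilizing functional over all functions compatible with the bounds of the noise. They proved strong consistency for continuous images. Boundaries, which they name as the real aim, were treated only in an experiment, where one of the functionals was a total variation. We determine when total variation finds a smooth boundary by this method, and how accurately.

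Suppose that there are $n^d$ pixels. Let $p$ be the probability that one observation, together with the noise bounds, proves on which side of a given level the brightness lies. For a region $D$ with $C^2$ boundary there is an explicit constant $\Lambda^*(D)$ of isoperimetric type with the following property. If $\limsup 2dnp<\Lambda^*(D)$, the restored region does not converge to $D$ even in measure. If $\liminf 2dnp>\Lambda^*(D)$, the Hausdorff error of the restored boundary is $O(h_n)$, where

$$h_n=\frac1n+\Big(\frac{\log n}{p\,n^d}\Big)^{2/(d+1)}. \tag{1}$$

For dependent noise, $p$ is an upper bound on conditional probabilities in the first assertion and a lower bound in the second. For independent uniform noise, $h_n$ is the minimax rate. Thus the method, which has no smoothing parameter, is optimal as soon as the threshold of consistency is passed.

For example, take a disc lying well inside the picture, with diameter $m$ pixels and contrast $\Delta$, and noise uniform on $[-b,b]$. At the middle level the transition occurs at $m\Delta=4b$. For a ball in dimension three it occurs at the same place. Just above it the informative pixels are about $n^{1/3}$ pixels apart, yet the error is only $O(\sqrt{\log n})$ pixels.

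Total variation became a standard tool after [2]. Hausdorff convergence of level sets, in some cases with rates or with exact recovery of their structure, is known for deterministic errors that tend to zero in norm [3–6]. Of these papers, [6] uses two-sided constraints like ours. For independent Gaussian noise there are mean square bounds [7], and pointwise bounds for the coordinatewise variation and images made of rectangles [8]. The exponent $2/(d+1)$ is classical in boundary estimation, where it is attained by specially constructed estimates [9, 10].

That many small obstacles produce a volume term in the limit is known from homogenization [11, 12]. The functional behind our threshold is that of Chan and Esedoḡlu [13], and a related question about sparse labels on graphs is studied in [14]. Limit theorems of the homogenization type give no rate. Our main step is an inequality that retains the exact homogenized constant in thin cells containing only $O(\log n)$ informative pixels. We combine it with an iteration in the manner of De Giorgi. To our knowledge, neither the threshold nor the optimal rate has been established before for the method of [1].

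## 2. DEFINITIONS AND AUXILIARY RESULTS

Cut $E=(0,1)^d$, $d\ge2$, into $n^d$ cubes of side $1/n$, called pixels, and let $E_n$ be the set of their centres. We observe

$$Y(x)=(1+e(x))f(x)+k(x),\qquad x\in E_n .$$

The image $f\ge0$, a level $\tau$ and the law of the noise may depend on $n$. Throughout we assume:

(a) $-a_2\le e(x)\le a_1$ and $-b_2\le k(x)\le b_1$, with known $a_1,a_2\in[0,1)$ and $b_1,b_2\ge0$.

Then $q_1\le f\le q_2$ on $E_n$, where

$$q_1=(Y-b_1)/(1+a_1),\qquad q_2=(Y+b_2)/(1-a_2).$$

Extend $q_1,q_2$ as constants to the pixels. The estimate $F$ is any minimizer of

$$T[g]=\int_E|Dg|\qquad\text{subject to}\quad q_1\le g\le q_2\ \text{ a.e.},$$

where $|\cdot|$ is the Euclidean norm. Minimizers exist by compactness. Put $D=\{f>\tau\}$ and $\hat D=\{F>\tau\}$.

A pixel is *high* if $q_1>\tau$ on it, *low* if $q_2\le\tau$, and *decisive* in either case. High pixels have their centres in $D$, and low pixels have them outside $D$. Our second condition is:

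(b) the pixels can be enumerated so that each is decisive with conditional probability at least $p=p_n$, given the noise at the preceding ones.

This is a quantitative form of the requirement in [1] that noise values near the bounds keep a positive conditional probability. By the *uniform model* we mean the case where $a_1=a_2=0$, $b_1=b_2=b$, the $k(x)$ are independent and uniform on $[-b,b]$, and

$$f=f_0+4bp\,1_D,\qquad \tau=f_0+2bp,\qquad 0<p\le1/4,$$

with $f_0$ constant. Here each pixel is decisive with probability exactly $p$.

We use the standard theory of sets of finite perimeter [15] and ignore null sets when dealing with them. The perimeter of $A$ relative to $E$ is $\operatorname{Per}A$. Its part in a set $S$ is $\operatorname{Per}(A;S)$, and $\nu$ is the outer normal on the reduced boundary $\partial^*A$. Recall that

$$\operatorname{Per}(A\cap G)+\operatorname{Per}(A\cup G)\le\operatorname{Per}A+\operatorname{Per}G. \tag{2}$$

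For a unit vector, or a field of unit vectors, $v$, the *excess* of $A$ is the measure

$$\mu_v(S)=\int_{S\cap\partial^*A}(1-v\cdot\nu)\,d\mathcal H^{d-1}=\frac12\int_{S\cap\partial^*A}|\nu-v|^2\,d\mathcal H^{d-1}.$$

The letters $c,C$ denote positive constants independent of $n$.

Let $\mathcal D(R)$ be the class of open sets $\Omega\subset E$ whose boundary in $E$ is a nonempty compact $C^2$ hypersurface $\Sigma$, with $\Omega$ on one side of it, with reach at least $R$, and at distance at least $R$ from $\partial E$. The class contains $E\setminus\bar\Omega$ together with $\Omega$. Let $\rho=\rho_\Omega$ be the signed distance to $\Sigma$, positive in $\Omega$, and let $H=-\Delta\rho|_\Sigma$ be the mean curvature. In the tube $|\rho|\le R/2$ the function $\rho$ is $C^2$. There, and for $0<t\le R/2$, the usual tube formulas give

$$\begin{gathered}|\nabla^2\rho|\le C,\qquad -\Delta\rho\le\max H+C|\rho|,\qquad \operatorname{Per}\Omega\le C,\\ |\{|\rho|\le t\}|\le Ct,\qquad \operatorname{Per}\{\rho>t\}\le\operatorname{Per}\Omega+Ct,\end{gathered} \tag{3}$$

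with $C=C(d,R)$. Define

$$\Lambda(\Omega)=\sup_{G\subset\Omega,\ |\Omega\setminus G|>0}\frac{\operatorname{Per}\Omega-\operatorname{Per}G}{|\Omega\setminus G|},\qquad \Lambda^*(\Omega)=\max\{\Lambda(\Omega),\Lambda(E\setminus\bar\Omega)\}.$$

Inward variations show that $\Lambda(\Omega)\ge\max H$. If $z$ is a Lipschitz field with compact support in $E$, $|z|\le1$ and $z=\nu$ on $\Sigma$, the Gauss–Green formula gives

$$\operatorname{Per}\Omega-\operatorname{Per}G\le\int_{\Omega\setminus G}\operatorname{div}z,\qquad G\subset\Omega. \tag{4}$$

Cutting off $-\nabla\rho$, we get $\Lambda(\Omega)\le C(d,R)$.

For a ball of radius $r$ we have $\Lambda=d/r$. To see this, test with $G=\emptyset$ and use $z=x/r$ inside the ball, with $x$ measured from the centre. If the doubled closed ball lies in $E$, the field $(2-|x|/r)_+\,x/|x|$ outside shows that also $\Lambda^*=d/r$.

Call a set *admissible* if it contains all high pixels and misses all low ones.

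**Lemma 1.** *The set $\hat D$ has the least perimeter among admissible sets.*

PROOF. Clearly $\hat D$ is admissible. Take $\eta>0$ so small that $q_1\ge\tau+\eta$ on high pixels and $q_2\ge\tau+\eta$ on pixels that are not low. Write $F=F_0+\eta g_\eta$, where $g_\eta=\min\{1,(F-\tau)_+/\eta\}$. By the coarea formula, $T[F]=T[F_0]+\eta T[g_\eta]$.

Let $G$ be admissible. The function $F_0+\eta1_G$ equals $F$ on decisive pixels. On the other pixels it satisfies the constraints, because $q_1\le F_0\le q_2-\eta$ there. Hence $T[g_\eta]\le\operatorname{Per}G$. As $\eta\to0$ we have $g_\eta\to1_{\hat D}$, and lower semicontinuity completes the proof. ∎

The next lemma says that a small cube in a nearly empty cylinder costs almost its whole perimeter, even when only the excess is counted. Put $I(t)=t$ for $d=2$, $I(t)=\log t$ for $d=3$, and $I(t)=1$ for $d\ge4$.

**Lemma 2.** *For every $\eta\in(0,1)$ there are $\gamma,L>0$ with the following property. Let $Z\subset E$ be a closed circular cylinder with axis $v$, radius $w$ and height $2l$. Let $Q$ be a cube of side $\sigma$ with the same centre, and suppose that*

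$$w\ge L\sigma,\qquad l^2\ge L^2\sigma^2I(w/\sigma).$$

*If $A\supset Q$ and $|A\cap Z|\le\gamma|Z|$, then $\mu_v(Z)\ge(1-\eta)\,2d\sigma^{d-1}$.*

PROOF. Rescale so that $\sigma=1$, and use coordinates $(y,t)$ in which $Z=\{|y|\le w,\ |t|\le l\}$ and $v$ points along the $t$-axis. We may assume that $\mu:=\mu_v(Z)\le2d$. In this proof $C$ depends only on $d$. Let $r$ be a large number depending on $\eta$ and $d$, and take $L\ge2r$. Then $I=I(w)\ge1$ and $w,l\ge2r$.

Let $\Gamma(y)=\int_{-l}^l1_A(y,t)\,dt$, and let $\bar\Gamma(\varrho)$ be its mean over $\{|y|<\varrho\}$. We claim that

$$|\bar\Gamma(r)-\bar\Gamma(w)|\le C\sqrt I. \tag{5}$$

First replace $1_A$ by a smooth function $u$ with values in $[0,1]$. Put $m(y)=\int_{-l}^l(|\nabla u|+\partial_tu)\,dt$ and $a=u(y,-l)-u(y,l)\le1$. For $0\le\theta\le1$,

$$m\ge\sqrt{|\nabla\Gamma|^2+a^2}-a\ge\sqrt{|\nabla\Gamma|^2+1}-1\ge\theta|\nabla\Gamma|-\theta^2 .$$

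Also $|\bar\Gamma'(\varrho)|\le C\varrho^{-d}\int_{|y|<\varrho}|y|\,|\nabla\Gamma|\,dy$. Let $j(y)=\max\{|y|,1\}^{2-d}$, so that $\int_{|y|<w}j^2\le CI$. Integrating in $\varrho$ and taking $\theta=j/\sqrt I$, we obtain

$$|\bar\Gamma(r)-\bar\Gamma(w)|\le C\int_{|y|<w} j\,|\nabla\Gamma|\le C\sqrt I\,\Big(1+\int_{|y|<w} m\Big).$$

For mollifications of $1_A$ the upper limit of $\int m$ is at most $\mu$, since $Z$ is closed. This proves (5).

Consequently $\bar\Gamma(r)\le C(\gamma+1/L)\,l$. Let $\beta(t)$ be the area of the section of $A\cap\{|y|<r\}$ at height $t$. If $\gamma$ and $1/L$ are small in terms of $r$ and $\eta$, then $\beta(t_0)\le\eta/2$ for a set of $t_0\in(-l,-l/2)$ of positive measure. Put $Z_t=\{|y|<r\}\times(t_0,t)$. For almost all such $t_0$ and almost all $t\in(t_0,l)$, the Gauss–Green formula gives

$$\operatorname{Per}(A;Z_t)+\beta(t)=\mu_v(Z_t)+\beta(t_0)\le\mu+\eta/2 .$$

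Let $B_r$ be the ball of radius $r$ about the origin. It follows that $\operatorname{Per}(A;B_r)\le\mu+\eta/2$ and, for large $r$, that $|A\cap B_r|\le2r(2d+1)\le|B_r|/2$. The relative isoperimetric inequality now gives $|A\cap B_r|\le C$. So for some $\varrho\in(r/2,r)$,

$$\operatorname{Per}(A\cap B_\varrho)\le\mu+\eta/2+C/r .$$

The left side is at least $2d$, because $A\cap B_\varrho$ is bounded and contains the convex set $Q$. It remains to take $r\ge2C/\eta$. ∎

Fix $\delta\in(0,1]$. For $0<s\le\delta^2/4$, a *cell* is a set

$$S=S(x,v,s)=\{y:\ |y-x|<\delta\sqrt s,\ \ |(y-x)\cdot v|<s\}.$$

Its volume is of order $\delta^{d-1}s^{(d+1)/2}$. The proofs below rest on the inequality

$$\lambda'\,|S\setminus A|\le\mu_v(S)+C_0\,s\operatorname{Per}(A;S). \tag{6}$$

The value of $\lambda'$ will be essential, while $C_0$ may be large.

**Lemma 3.** *For any $\lambda',\gamma>0$ there is $C_0=C_0(d,\lambda',\gamma)$ such that (6) holds whenever $S\subset E$ and $|A\cap S|\ge\gamma|S|$.*

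PROOF. Divide the coordinate along $v$ by $s$ and the others by $\delta\sqrt s$. The cell becomes a convex set lying between concentric balls of radii $1$ and $\sqrt2$. The component of $\nu$ orthogonal to $v$ has length at most $|\nu-v|$. Hence the Poincaré inequality yields

$$\gamma|S\setminus A|\le C\int_{S\cap\partial^*A}\big(s+\sqrt s\,|\nu-v|\big)\,d\mathcal H^{d-1}.$$

Now use $\sqrt s\,|\nu-v|\le\theta|\nu-v|^2/2+s/(2\theta)$ with $\theta=\gamma/(C\lambda')$. ∎

**Lemma 4.** *Let $0<\lambda'<\lambda\le2dnp_n$. Suppose that, in some order, each pixel centred in a nonrandom set $O_n\subset E$ is marked with conditional probability at least $p_n$. There are $K\ge1$ and $C_0$, depending only on $d,\lambda,\lambda',\delta$, such that with probability 1 the following holds for all large $n$. Inequality (6) is valid for every cell $S(x,v,Kh_n)\subset O_n$ and every set $A$ of finite perimeter that contains the marked pixels lying in this cell.*

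PROOF. Replacing $p$ by $\min\{p,n^{-1/3}\}$ changes $h_n$ by a factor tending to 1 and preserves $2dnp\ge\lambda$ for large $n$. So assume $p\le n^{-1/3}$. By sequential coupling, the marks contain a family of independent marks of probability $p$, and it suffices to use these. Extend them independently to the rest of the infinite lattice.

Let $\eta$ be small. Put $M=pn^d$ and $s=Kh_n$, and define $\sigma$ and $W$ by

$$2d\sigma^{d-1}M=\lambda,\qquad 2sW^{d-1}M=\eta .$$

From (1) we have $s\to0$ and $psn\to0$, and

$$\sigma\le1/n,\qquad sn\ge K,\qquad Wn\to\infty,\qquad M|S|\ge c\,\delta^{d-1}K^{(d+1)/2}\log n .$$

The last relation implies $W/\sqrt s\to0$.

Pack a cell with disjoint *columns*, that is, boxes of height $2s$ along $v$ whose base is a cube of side $W$. There is room for $(1-o(1))M|S|/\eta$ of them. The *core* of a column is the concentric box smaller by the factor $1-\eta$. If $K\ge1/\eta$, a core contains at least $(1-C\eta)\eta/p$ centres, with $C=C(d)$. So it contains a marked centre with probability at least $(1-C\eta)\eta$.

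By Chernoff's inequality, at least $(1-C\eta)M|S|$ cores contain a marked centre, except with probability $\exp(-c\eta^2M|S|)$. Take an $n^{-2}$-net of the pairs $(x,v)$; it has $O(n^{4d})$ elements. If $K$ is large, the Borel–Cantelli lemma shows that almost surely, for large $n$, this count holds for all cells of the net.

For an arbitrary cell $S\subset O_n$, use the columns of the nearest cell of the net. Around one marked centre in each occupied core, place a cylinder $Z$ with axis $v$, radius $w=\eta W/4$ and half-height $l=\eta s/2$. Since $n^{-2}=o(\min\{s,W\})$, these cylinders are disjoint and lie in $S$. Each has volume at least $c\eta^{d+1}/M$. For large $K$ each contains its marked pixel, so $A$ contains the concentric cube of side $\sigma$.

We check the size conditions of Lemma 2. First, $w/\sigma\to\infty$. Next, $\sigma^2I(w/\sigma)$ is at most

$$\frac{C}{M^2s}\quad(d=2),\qquad \frac{C\log n}{M}\quad(d=3),\qquad \frac1{n^2}\quad(d\ge4).$$

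By (1), in each case this is at most $Cs^2/K^2$. So the conditions hold for large $K$.

Let $\gamma$ be given by Lemma 2, and put $\gamma'=c\gamma\eta^{d+2}$. If $|A\cap S|\ge\gamma'|S|$, then (6) follows from Lemma 3. Otherwise at most $\eta M|S|$ of the cylinders satisfy $|A\cap Z|>\gamma|Z|$. Applying Lemma 2 to the remaining ones, we get

$$\mu_v(S)\ge(1-C\eta)M|S|\cdot2d\sigma^{d-1}=(1-C\eta)\lambda|S|,$$

with $C=C(d)$. For small $\eta$ this exceeds $\lambda'|S|$. ∎

**Lemma 5.** *Let sets $A_n$ of bounded perimeter converge to $G$ in $L^1(E)$. Let the measures $\operatorname{Per}(A_n;\cdot)$ converge weakly in $E$ to a measure with absolutely continuous part $\xi\,dx$. Then*

$$\liminf\operatorname{Per}A_n\ge\operatorname{Per}G+\int_E\xi .$$

*Suppose also that $s_n\to0$ and that $A_n$ satisfies (6), with fixed constants, in all cells $S(x,v,s_n)$ centred in a ball $B$ with $\bar B\subset E$. Then $\xi\ge\lambda'$ a.e. in $B\setminus G$.*

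PROOF. The limit measure dominates the singular measure $\operatorname{Per}(G;\cdot)$, which gives the first assertion.

The directions $v$ and $-v$ define the same cell, and $\mu_v+\mu_{-v}=2\operatorname{Per}(A_n;\cdot)$. Hence

$$\lambda'|S\setminus A_n|\le(1+C_0s_n)\operatorname{Per}(A_n;S).$$

Fix $v$, multiply by $\psi(x)/|S|$ with $0\le\psi\in C_c(B)$, integrate over the centre $x$, and let $n\to\infty$. This shows that the limit measure dominates $\lambda'1_{B\setminus G}\,dx$. ∎

## 3. STRONG CONSISTENCY AND ACCURACY OF THE RESTORED BOUNDARY

The first theorem requires no regularity of the image. It concerns any smooth region on which the image stays on one side of $\tau$.

**THEOREM 1.** *Let $R>0$ and $0<\lambda_0<\lambda$, and let (b) hold with $2dnp_n\ge\lambda$. There is $C=C(d,R,\lambda_0,\lambda)$ such that, with probability 1, for all large $n$ the following holds for every minimizer $F$ and every $\Omega\in\mathcal D(R)$ with $\Lambda(\Omega)\le\lambda_0$. If $f>\tau$ on $\Omega$, then $F>\tau$ a.e. on $\{\rho_\Omega>Ch_n\}$. If $f\le\tau$ on $\Omega$, then $F\le\tau$ a.e. on that set.*

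PROOF. We use only the minimality in Lemma 1, which is symmetric under passing to complements. So it suffices to treat $\Omega\subset D$. Write $A=\hat D$.

Fix $\lambda_0<\lambda_1<\lambda'<\lambda$, and $\eta>0$ such that

$$(1+\eta)^2\lambda_1<(1-\eta)\lambda'. \tag{7}$$

The number $\delta$ will be chosen in Step 4 in terms of $d,R,\eta$ only. Apply Lemma 4 to the high pixels with $O_n=D$, and put $s_n=Kh_n$. On the resulting event of probability 1 the argument is deterministic.

*Step 1: $|\Omega\setminus A|\to0$, uniformly in $\Omega$ and $F$.* Take any sequence of pairs $\Omega_n,A_n$. The set $\Omega_n'=\{\rho_n>\sqrt d/n\}$ meets no low pixel, so $A_n\cup\Omega_n'$ is admissible. By Lemma 1, (2) and (3), the sets $G_n=A_n\cap\Omega_n'$ satisfy

$$\operatorname{Per}G_n\le\operatorname{Per}\Omega_n'\le\operatorname{Per}\Omega_n+o(1).$$

Pass to a subsequence along which $\rho_n\to\rho_\infty$ uniformly, $G_n\to G$ in $L^1$, and the perimeter measures of $G_n$ converge weakly. By (3), $\Omega_n\to\Omega_\infty=\{\rho_\infty>0\}$ in $L^1$, and so $G\subset\Omega_\infty$. Lemma 5, applied in balls compactly contained in $\Omega_\infty$, gives

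$$\liminf\operatorname{Per}\Omega_n\ge\operatorname{Per}G+\lambda'|\Omega_\infty\setminus G| .$$

On the other hand, (2) and the definition of $\Lambda$ give

$$\operatorname{Per}(G\cap\Omega_n)\le\operatorname{Per}G+\Lambda(E\setminus\bar\Omega_n)\,|G\setminus\Omega_n|=\operatorname{Per}G+o(1).$$

Testing $\Lambda(\Omega_n)\le\lambda_0$ with $G\cap\Omega_n$, we find

$$\limsup\operatorname{Per}\Omega_n\le\operatorname{Per}G+\lambda_0|\Omega_\infty\setminus G| .$$

Since $\lambda'>\lambda_0$, we have $G=\Omega_\infty$, and the claim follows.

*Step 2: the error has small depth.* Let $N\subset\bar E$ be the support of Lebesgue measure restricted to $E\setminus A$. We may assume that $N$ is nonempty. Let $t_*=\max_N\rho$, attained at $x_0$. We shall obtain a contradiction from

$$t_*>L_0s_n,$$

where $L_0\ge4\sqrt d$ is a sufficiently large constant. This will prove the theorem with $C=L_0K$.

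For $\varrho<\min\{t_*/2,1/4\}$, let $m(\varrho)>0$ be the volume of $U=(E\cap B(x_0,\varrho))\setminus A$. The set $A\cup U$ is admissible. Hence for almost all $\varrho$ we have $\operatorname{Per}(A;B(x_0,\varrho))\le m'(\varrho)$, and therefore $\operatorname{Per}U\le2m'(\varrho)$. The relative isoperimetric inequality in $E$ gives $m^{(d-1)/d}\le Cm'$, so $m(\varrho)\ge c\varrho^d$. By Step 1, $t_*\to0$ uniformly.

*Step 3: comparison with caps.* In the ball $B=B(x_0,r)$ put

$$\phi(x)=\rho(x)-\kappa|x-x_0|^2,\qquad z=-\nabla\phi/|\nabla\phi| .$$

We have $\max H\le\lambda_0$. By (3) we can choose $r,\kappa>0$, depending only on $d,R,\lambda_0,\lambda_1$, so that for $t_*\le r$ we have $\bar B\subset E$ and, in $B$,

$$\tfrac12\le|\nabla\phi|\le2,\qquad |\nabla^2\phi|+|\nabla z|\le C(d,R),\qquad \operatorname{div}z\le\lambda_1 .$$

For $t\ge t_*/4$ put

$$B_t=\{x\in B:\phi(x)>t\},\qquad U_t=B_t\setminus A,\qquad V(t)=|U_t| .$$

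The set $B_t$ lies in $\Omega$ and meets no low pixel. On $U_t$ we have $0<\rho\le t_*$ and $|x-x_0|^2\le t_*/\kappa$. In particular $U_t\subset B(x_0,r/4)$ for large $n$. By Taylor's formula for $\rho$, the set $U_t$ also lies in a slab of thickness $Ct_*$. Therefore

$$V(t_*/4)\le Ct_*^{(d+1)/2}. \tag{8}$$

Let $\alpha(t)$ be the area of $\{x\in B:\phi(x)=t\}\setminus A$. Comparison of $A$ with the admissible set $A\cup U_t$ gives $\operatorname{Per}(A;B_t)\le\alpha(t)$ for almost all $t$. The Gauss–Green formula on $U_t$ then yields

$$\mu_z(B_t)\le\alpha(t)-\int_{B_t\cap\partial^*A}z\cdot\nu\,d\mathcal H^{d-1}=\int_{U_t}\operatorname{div}z\le\lambda_1V(t).$$

By monotonicity and the coarea formula, for all $t\ge t_*/4$ and $s>0$,

$$\mu_z(B_{t+s})\le\lambda_1V(t),\qquad s\operatorname{Per}(A;B_{t+s})\le\int_t^{t+s}\alpha\le2\big(V(t)-V(t+s)\big). \tag{9}$$

*Step 4: decay of $V$.* We show that there is a constant $\vartheta<1$ such that, for $t\ge t_*/4$ and $s$ below a fixed constant,

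$$V(t+7s)\le\vartheta V(t)\qquad\text{if }\ s=s_n\ \text{ or }\ |S|\ge2V(t). \tag{10}$$

Here $|S|$ is the volume of a cell with parameter $s$.

For $x\in B(x_0,r/2)$ let $S_x=S(x,z(x),s)$. For small $\delta$ and $y\in S_x$,

$$|\phi(y)-\phi(x)|\le2s+C\delta^2s\le3s .$$

Let $X=\{x\in B(x_0,r/2):\phi(x)>t+4s\}$. For $x\in X$ we have $S_x\subset B_{t+s}$. Inequality (6) holds in $S_x$, by Lemma 4 in the first case of (10), and by Lemma 3 with $\gamma=1/2$ in the second. On $S_x$ we have $|z-z(x)|\le C\sqrt s$, so $|\nu-z(x)|^2\le(1+\eta)|\nu-z|^2+Cs$. Thus

$$\lambda'|S_x\setminus A|\le(1+\eta)\mu_z(S_x)+Cs\operatorname{Per}(A;S_x),\qquad x\in X. \tag{11}$$

If $|x-y|<\delta\sqrt s$, then $|(x-y)\cdot(z(x)-z(y))|\le C\delta^2s$. We choose $\delta$ so that this is at most $\eta s$. Then for every $y$ the set $\{x\in X:y\in S_x\}$ has volume at most $(1+\eta)|S|$. For $y\in U_{t+7s}$ it has volume at least $(1-\eta)|S|$. Integrating (11) over $X$ and using (9), we obtain

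$$(1-\eta)\lambda'\,V(t+7s)\le(1+\eta)^2\lambda_1V(t)+C_1\big(V(t)-V(t+7s)\big).$$

This is (10) with

$$\vartheta=\frac{(1+\eta)^2\lambda_1+C_1}{(1-\eta)\lambda'+C_1},$$

and $\vartheta<1$ by (7).

*Step 5: $V$ vanishes before $t_*$.* Starting from (8), apply (10) with $s=s_n$ exactly $J=\lfloor L_0/28\rfloor$ times. We get

$$V(t_*/2)\le V_0:=C\vartheta^Jt_*^{(d+1)/2}.$$

For $j\ge0$ let $s^{(j)}$ be the parameter for which a cell has volume $2\vartheta^jV_0$. Put $t_0=t_*/2$ and $t_{j+1}=t_j+7s^{(j)}$. The second case of (10) gives $V(t_j)\le\vartheta^jV_0$ by induction. Moreover,

$$7\sum_js^{(j)}\le CV_0^{2/(d+1)}\le C\vartheta^{2J/(d+1)}t_* .$$

None of these constants depends on $L_0$, so the last expression is at most $t_*/4$ for large $L_0$. Hence $V(3t_*/4)=0$. But $B_{3t_*/4}$ is a neighbourhood of $x_0\in N$, which is a contradiction. ∎

Theorem 1 applies to images with many grey levels, corners and junctions, since one may take for $\Omega$ all balls of class $\mathcal D(R)$ and of a fixed radius greater than $d/\lambda$ that fit into the region. When the region itself is smooth, the condition on $p_n$ is exact. By the boundary of $\hat D$ we mean the support of its perimeter measure.

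**THEOREM 2.** *Let $D=\{f>\tau\}$ be a fixed set in $\mathcal D(R)$.*

(i) *If (b) holds and $\liminf2dnp_n>\Lambda^*(D)$, there is a constant $C$ such that, with probability 1, for all large $n$ and every minimizer $F$,*

$$\hat D\,\triangle\,D\subset\{|\rho_D|\le Ch_n\},$$

*and the Hausdorff distance between the boundaries of $\hat D$ and $D$ in $E$ is at most $2Ch_n$.*

(ii) *If the conditional probabilities in (b) are instead at most $p_n$, and $\limsup2dnp_n<\Lambda^*(D)$, there is $c>0$ such that, with probability 1, $|\hat D\triangle D|\ge c$ for all large $n$ and every minimizer $F$.*

PROOF. (i) Apply Theorem 1 to $D$ and to $E\setminus\bar D$. This gives the inclusion, so the boundary of $\hat D$ lies in the same layer. Conversely, a ball of radius $2Ch_n$ centred on the boundary of $D$ meets both $\hat D$ and its complement in positive measure. Hence it meets the boundary of $\hat D$.

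(ii) Take $\lambda$ strictly between $\limsup 2dnp_n$ and $\Lambda^*(D)$. There is a set $G$ with

$$\operatorname{Per}G+\lambda|G\triangle D|<\operatorname{Per}D .$$

By smooth approximation we may assume that $|\partial G|=0$. Add all high pixels to $G$ and remove all low ones. The result is admissible, and each altered pixel increases the perimeter by at most $2dn^{1-d}$.

An altered pixel is decisive, and either has its centre in $G\triangle D$ or meets $\partial G$. There are $(|G\triangle D|+o(1))n^d$ pixels in these positions. The number of decisive ones among them is dominated by a binomial variable. Chernoff's inequality, the Borel–Cantelli lemma and Lemma 1 give, almost surely,

$$\limsup\operatorname{Per}\hat D\le\operatorname{Per}G+\lambda|G\triangle D|<\operatorname{Per}D. \tag{12}$$

By lower semicontinuity of the perimeter, $\hat D$ stays outside a fixed $L^1$-neighbourhood of $D$. ∎

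We next show that $h_n$ cannot be improved. The proof is the usual construction with many small bumps [9], adapted to the lattice. Let $\mathcal N_\eta(D)$ consist of the sets $\Psi(D)$, where $\Psi$ is a diffeomorphism of $E$ with $\|\Psi-\mathrm{id}\|_{C^2}\le\eta$.

**THEOREM 3.** *Consider the uniform model with $p_nn^d\ge n^\theta$ for some $\theta>0$. For any $D\in\mathcal D(R)$ and $\eta>0$ there is $c>0$ with the following property. For all large $n$ and every estimate of the boundary, there is a region in $\mathcal N_\eta(D)$ for which the Hausdorff error is at least $ch_n$ with probability at least $1/3$.*

PROOF. Let $\Sigma$ be the boundary of $D$ in $E$. Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le1=\chi(0)$, and let $\zeta>0$ be small. A *bump of size $h$* at $a\in\Sigma$ is the map

$$x\mapsto x+\zeta h\,\chi\big((x-a)/\sqrt h\big)\,\nu(a).$$

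It differs from the identity by $O(\zeta)$ in $C^2$. It changes $D$ only inside $B(a,\sqrt h)\cap\{|\rho|\le\zeta h\}$, and it takes $a$ to distance $\zeta h$ from $\Sigma$.

Put $h=h_n-1/n$, and suppose first that $h\ge1/(\zeta n)$. Choose at least $n^{\theta/4}$ points of $\Sigma$ at mutual distances at least $3\sqrt h$. At each, independently, apply a bump of size $h$ with probability $1/2$. One bump affects at most

$$C\zeta h^{(d+1)/2}n^d=C\zeta p^{-1}\log n$$

centres. Whatever the image, an observation falls into the common part of its two possible ranges with probability $1-2p\ge e^{-4p}$. There the two densities are equal. So all observations affected by a given bump fall there with probability at least $n^{-C\zeta}$.

For small $\zeta$ this happens for some bump with probability tending to 1. Given the data and the other bumps, this bump is then present with probability $1/2$. The two possible boundaries are at distance at least $\zeta h$. So every estimate errs by at least $\zeta h/2\ge\zeta h_n/4$ with average probability at least $1/2-o(1)$.

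Now suppose that $h<1/(\zeta n)$, so that $h_n\le2/(\zeta n)$. Let $a$ be a highest point of $\Sigma$. After a vertical shift by at most $1/n$, cut off near $\partial E$, the point $a$ lies midway between two horizontal layers of centres. A bump of size $\zeta/n$ at $a$ changes the set only within vertical distance $C\zeta/n<1/(2n)$ of $a$. The sets with and without this bump give identically distributed data, and their boundaries are at distance at least $\zeta^2/n$. The assertion follows. ∎

**Remark.** The bound of Theorem 2(i) is uniform over $\mathcal N_\eta(D)$ for small $\eta$. Indeed, these sets lie in $\mathcal D(R/2)$, and Theorem 1 allows the region to depend on $n$. So we only need that $\Lambda$ is upper semicontinuous under $C^2$ perturbations.

Let $\Omega_j\to\Omega$ in $C^2$ and $\lambda>\Lambda(\Omega)$. Let $G_j\subset\Omega_j$ minimize $\operatorname{Per}G+\lambda|\Omega_j\setminus G|$. Every limit $G$ of the $G_j$ satisfies $\operatorname{Per}G+\lambda|\Omega\setminus G|\le\operatorname{Per}\Omega$, and hence equals $\Omega$. The argument of Step 2 confines $\Omega_j\setminus G_j$ to a layer of vanishing width, in which $-\Delta\rho_j<\lambda$. By (4) the minimum equals $\operatorname{Per}\Omega_j$, that is, $\Lambda(\Omega_j)\le\lambda$ for large $j$.

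Thus, in the uniform model, total variation attains the minimax rate on a neighbourhood of $D$ whenever $\liminf2dnp_n>\Lambda^*(D)$.

The next theorem describes the whole restored function at contrast of the critical order, on either side of the threshold. It connects the method of [1] with the later model of [2].

**THEOREM 4.** *Let $a_1=a_2=0$ and $b_1=b_2=b$, and let the $k(x)$ be independent and uniform on $[-b,b]$. Let $f=f_0+g/n$, where $f_0$ is constant and $g$ is bounded and continuous almost everywhere. With probability 1, for any choice of minimizers, $n(F-f_0)$ converges in measure to the minimizer $u$ of*

$$T[u]+\frac d{2b}\int_E(u-g)^2\,dx .$$

PROOF. Fix $t$, and put $\tau=f_0+t/n$ and $\lambda_t=d(g-t)/b$. For large $n$, the pixel at $x$ is high with probability $\lambda_t^+(x)/(2dn)$ and low with probability $\lambda_t^-(x)/(2dn)$. Put

$$J_t(G)=\operatorname{Per}G+\int_{E\setminus G}\lambda_t^++\int_G\lambda_t^-=\operatorname{Per}G+\frac db\int_G(t-g)+\mathrm{const}.$$

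The construction leading to (12), applied to a minimizing sequence of smooth sets, gives $\limsup\operatorname{Per}\hat D\le\min J_t$ almost surely.

Consider a subsequence along which $\hat D\to G$ in $L^1$ and the perimeter measures converge. For each rational ball $O\subset E$ and rationals $0<\lambda'<\lambda\le\inf_O\lambda_t$, apply Lemmas 4 and 5 to the high pixels, with $p=\lambda/(2dn)$. Since $g$ is continuous almost everywhere, this gives $\xi\ge\lambda_t^+$ a.e. outside $G$. The low pixels and the complements give $\xi\ge\lambda_t^-$ a.e. in $G$. By Lemma 5, $J_t(G)\le\min J_t$.

It is known that for all but countably many $t$ the unique minimizer of $J_t$ is $\{u>t\}$; see [16]. Hence, almost surely, $\{n(F-f_0)>t\}\to\{u>t\}$ in $L^1$ for a countable dense set of $t$. This implies convergence in measure. ∎

## 4. CHOICE OF THE STABILIZING FUNCTIONAL

The experiment in [1] used the coordinatewise variation $T_1[g]=\sum_i\int|\partial_ig|$. Theorem 2(i) is false for this functional. Indeed, Lemma 1 and the proof of Theorem 2(ii) apply to $T_1$ unchanged. Cutting a horizontal cap of depth $t$ from a ball lowers the corresponding perimeter by an amount of order $t^{d/2}$, and lowers the volume by an amount of order $t^{(d+1)/2}$. So the analogue of $\Lambda^*$ is infinite. In the uniform model, $T_1$ therefore fails to restore a ball whenever $np_n$ is bounded.

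The threshold $p\asymp1/n$ is a property of total variation, and the data allow much lower contrast. We show this with another convex stabilizer. It combines the oscillation functional of [17] with the idea of rolling-ball estimates [10]. For a function $g$ on $E_n$ put

$$T_*[g]=\sum_{0\le j\le\log_2n}(2n^d)^j\sum_{x\in E_n}\ \operatorname*{osc}_{E_n\cap B(x,\,2^j/n)}g,$$

where osc is the maximum minus the minimum. Its minimization under $q_1\le g\le q_2$ is a linear program of size polynomial in $n$.

**THEOREM 5.** *Let (b) hold with $p_nn^d/\log n\to\infty$, and let $F$ minimize $T_*$. Then the conclusion of Theorem 1 holds at the points of $E_n$ for all $\Omega\in\mathcal D(R)$, with $C=C(d,R)$.*

PROOF. The functional $T_*$ is a seminorm satisfying the coarea formula. As in Lemma 1, the set $A=\{F>\tau\}$ therefore minimizes, among admissible sets, the total weight of the balls that it splits. By symmetry let $\Omega\subset D$. Put $t=Ch_n$, and choose $r=2^j/n\in(R/16,R/8]$.

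Let $B'$ be a ball of the family, of radius at least $r$, which contains a point $y\in E_n$ with $\rho(y)>t/2$. It contains a ball $B''\ni y$ of radius $r$ centred in $E$. If $\rho(y)>2r$, then $B''\cap E\subset\Omega$. Otherwise $\Omega$ contains the ball of radius $r$ centred at $y+(r-t/2)\nabla\rho(y)$. The intersection of this ball with $B''$ contains a cylinder of height $ct$ and radius $c\sqrt t$.

In both cases, for large $C$, the ball $B'$ contains at least

$$cn^dt^{(d+1)/2}\ge(d+3)p^{-1}\log n$$

points of $D\cap E_n$. By (b) and the Borel–Cantelli lemma, almost surely for large $n$ every ball of the family with that many points of $D\cap E_n$ contains the centre of a high pixel. So $B'$ meets $A$.

Now let $x\in E_n$ and $\rho(x)>t$. There is a ball $B\ni x$ of the family, of radius $r$, on which $\rho>t/2$. If $\rho(x)>2r$, centre it at $x$. Otherwise centre it at the lattice point nearest to $x+(r-t/4)\nabla\rho(x)$.

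Suppose that $x\notin A$, and replace $A$ by the admissible set $A\cup(B\cap E_n)$. No ball of radius at least $r$ becomes newly split, since each one that meets $B\cap E_n$ already meets $A$. The ball $B$ ceases to be split. Its weight $(2n^d)^j$ exceeds the total weight of all smaller balls. This contradicts the minimality of $A$. ∎

By Theorems 3 and 5, in the uniform model $h_n$ remains the minimax rate for every $p_n\ge n^{\theta-d}$. Total variation attains it above the threshold $2dnp_n=\Lambda^*(D)$ and is inconsistent below it. We have not determined the accuracy at the threshold itself, nor treated finite-difference approximations of $T$.
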